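\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\def\de{{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Change point estimation for the discretely observed telegraph process: a tangent line proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process is the position of a particle that travels at constant speed and turns back at the events of a Poisson process. Suppose that the Poisson rate shifts once and that the position is recorded on a grid. De Gregorio and Iacus showed that, for small shifts, the rescaled error of the least squares change point estimator converges in law to the maximizer of a two-sided Brownian motion with triangular drift. We give a short, self-contained proof. Replacing the concave weight in the criterion by one of its tangent lines shows that the estimator exactly maximizes a random walk with drift. The rate of convergence and the limit law follow without any expansion of the criterion. The argument also applies to weighted CUSUM estimators.
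\end{abstract}

\section{Introduction}
The telegraph process of Goldstein (1951) and Kac (1974) is the basic model of random motion at bounded speed. Given a Poisson process $N$ and an independent initial velocity $V(0)$, uniform on $\{-v,v\}$, it is
\begin{equation}\label{tel}
X(t)=V(0)\int_0^t(-1)^{N(s)}\de s,\qquad t\ge0.
\end{equation}
Its law is studied in Orsingher (1990). It has served as a model for asset prices (Di Crescenzo and Pellerey, 2002) and for animal dispersal (Holmes, 1993).

Estimators of a constant Poisson rate from discrete observations of $X$ are due to De Gregorio and Iacus (2008) and to Iacus and Yoshida (2009). De Gregorio and Iacus (2007, 2011) let the rate jump at an unknown time, which they estimate by least squares. Their main theorem, Theorem 4.1 of the 2007 paper, gives the limit law of this estimator for a small jump. The limit is a classical one in change point analysis (see Bhattacharya and Brockwell, 1976; Yao, 1987; Bai, 1994; Antoch {\it et al.}, 1995; Cs\"org\H{o} and Horv\'ath, 1997).

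Their proof follows Bai (1994). The criterion is a centered partial sum divided by the weight $\sqrt{t(1-t)}$, and most of the work comes from the variation of this weight. The random part of an increment of the criterion is split into two terms of three pieces each. These are bounded once to obtain the rate, with a separate argument for the sign, and again to obtain the limit of the squared criterion. For more general weighted estimators, Ben Hariz {\it et al.} (2007) obtain the rate by a Taylor expansion of the reciprocal weight and bounds on the resulting oscillations.

In this paper we replace such estimates by one inequality: the weight lies below its tangent at the estimated change point. It follows that, with probability tending to one, the estimator is an exact global maximizer of a random walk with triangular drift plus a linear term (Lemma \ref{tangent}). The only error to be controlled is the slope of that term, a single random number, and it vanishes by consistency. Apart from textbook facts on weak convergence and Brownian motion, we use only the H\'ajek--R\'enyi inequality and the invariance principle. The original proof also needs both.

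Several ingredients have earlier sources. The consistency argument is that of Bai (1994), written out in full. For known means, the reduction to a random walk goes back to Hinkley (1970), and Kaul {\it et al.} (2020) treat the estimator obtained by plugging in preliminary estimates of the means. That the least squares change point lies on the convex hull of the partial sums is the basis of pruning algorithms (see Romano {\it et al.}, 2021). Our contribution is to read the slope of a supporting line off the weight, and to derive from it both the rate and the limit law.

Section \ref{sec:model} fixes the model and the estimator. Section \ref{sec:cons} proves consistency, the tangent line lemma and the rate. Section \ref{sec:dist} proves the main theorem and deduces the asymptotic normality of the estimated Poisson rates. Section \ref{sec:appl} applies the method to other weights.

\section{Sampling scheme and least squares estimator}\label{sec:model}

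The process \eqref{tel} is recorded at the times $i\Delta_n$, $0\le i\le n$, where $\Delta_n\to0$ and $T=n\Delta_n\to\infty$. Fix $\tau\in(0,1)$, put $k_0=[n\tau]$ and $\tau_n=k_0/n$, and take $n$ so large that $k_0\ge1$. The rate of $N$ is $\lambda_1$ up to time $k_0\Delta_n$ and $\lambda_2\ne\lambda_1$ afterwards. Both rates may depend on $n$, within a fixed interval $[1/L,L]$. Let
$$Y_i=\Delta_n^{-1}\,\mathbf{1}_{\{|X(i\Delta_n)-X((i-1)\Delta_n)|<v\Delta_n\}},\qquad S_k=Y_1+\dots+Y_k.$$
Almost surely, the indicator equals one exactly when $N$ has an event in the $i$th sampling interval. Hence the $Y_i$ are independent, and in regime $m=1,2$
$$EY_i=\gamma_m=\frac{1-e^{-\lambda_m\Delta_n}}{\Delta_n}=\lambda_m+o(1),\qquad
{\rm Var}\,Y_i=\frac{\gamma_m(1-\gamma_m\Delta_n)}{\Delta_n}\le\frac{L}{\Delta_n}.$$
We write
$$\delta_n=\gamma_2-\gamma_1,\qquad h_n=\Delta_n\delta_n^2,\qquad Z_k=\frac{ES_k-S_k}{\delta_n}.$$
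Then $0<|\delta_n|\le|\lambda_2-\lambda_1|$, and the walk $Z$ has independent centered steps of variance at most $L/h_n$.

The least squares estimator is $\hat\tau=\hat k/n$, where $\hat k$ is any measurable choice of a minimizer of
$$U_k^2=\min_{x,y}\Big\{\sum_{i\le k}(Y_i-x)^2+\sum_{i>k}(Y_i-y)^2\Big\},\qquad 1\le k\le n-1.$$
With $t=k/n$, the analysis of variance identity for two groups reads
$$U_k^2=\sum_{i=1}^n(Y_i-S_n/n)^2-\frac{(tS_n-S_k)^2}{nt(1-t)}.$$
Thus $\hat\tau$ maximizes $|R(t)|/w(t)$ over the grid $\{1/n,\dots,(n-1)/n\}$, where
$$R(t)=\frac{tS_n-S_k}{n\delta_n},\qquad w(t)=\sqrt{t(1-t)}.$$
Since $ES_k=k\gamma_1+(k-k_0)^+\delta_n$, we have
\begin{equation}\label{R}
R(t)=g(t)+\frac{Z_k-tZ_n}{n},\qquad g(t)=\min(t,\tau_n)-t\tau_n.
\end{equation}

We shall use two classical results. The first is the inequality of H\'ajek and R\'enyi (1955). If $\xi_1,\dots,\xi_J$ are independent and centered with variances at most $\sigma^2$, and $c_\ell\ge\dots\ge c_J>0$, then for $x>0$
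\begin{equation}\label{HR}
P\Big\{\max_{\ell\le j\le J}c_j|\xi_1+\dots+\xi_j|\ge x\Big\}\le\frac{\sigma^2}{x^2}\Big(\ell c_\ell^2+\sum_{j=\ell+1}^Jc_j^2\Big).
\end{equation}
The second is the invariance principle for triangular arrays (Prokhorov, 1956), in the following special case. For each $n$, let $\xi_{n,1},\xi_{n,2},\dots$ be i.i.d.\ and centered, with variance $a_n(1+o(1))$, and bounded by a constant that tends to zero with $n$. Then, for every $M$, the polygonal line through the points $(ja_n,\xi_{n,1}+\dots+\xi_{n,j})$, $j\ge0$, converges in law in $C[0,M]$ to a standard Brownian motion.

\section{Consistency and rate of the estimator}\label{sec:cons}

We first locate the maximum of the criterion and find its height. Put
$$r_n=\sqrt{\frac{\log n}{nh_n}},\qquad \hat c=\frac{R(\hat\tau)}{w(\hat\tau)}.$$

\begin{theorem}\label{cons}
We have $\hat\tau-\tau=O_p(r_n)$. If $r_n\to0$, then also $\hat c\stackrel{p}{\to}w(\tau)$.
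\end{theorem}

\begin{proof}
Let $\rho_n$ be the maximum of $|R-g|/w$ over the grid. Writing $Z_k-tZ_n=(1-t)Z_k-t(Z_n-Z_k)$ in \eqref{R} gives
\begin{equation}\label{rho}
\rho_n\le\frac1{\sqrt n}\max_{1\le k<n}\Big(\frac{|Z_k|}{\sqrt k}+\frac{|Z_n-Z_k|}{\sqrt{n-k}}\Big)=O_p(r_n),
\end{equation}
by \eqref{HR} with $\ell=1$ and $c_j=j^{-1/2}$, applied from each end of the sample. Moreover
\begin{equation}\label{peak}
0\le\frac{g(t)}{w(t)}\le\frac{g(\tau_n)}{w(\tau_n)}\Big(1-\frac{|t-\tau_n|}2\Big),\qquad 0<t<1.
\end{equation}
Indeed, for $t\le\tau_n$ the ratio of the values of $g/w$ at $t$ and at $\tau_n$ is
$$\sqrt{\frac{t(1-\tau_n)}{\tau_n(1-t)}}\le\sqrt{\frac t{\tau_n}}\le1-\frac{\tau_n-t}2,$$
and the case $t\ge\tau_n$ is symmetric.

Since $\hat\tau$ maximizes $|R|/w$, the value of $g/w$ at $\hat\tau$ is at most $2\rho_n$ below its value at $\tau_n$, which is $w(\tau_n)$. So \eqref{peak} gives $|\hat\tau-\tau_n|\le4\rho_n/w(\tau_n)$, while $|\tau_n-\tau|\le1/n=O(r_n)$. If $r_n\to0$, it follows that $g(\hat\tau)/w(\hat\tau)\stackrel{p}{\to}w(\tau)$, and $\hat c$ differs from this ratio by at most $\rho_n$.
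\end{proof}

The next lemma removes the weight and the absolute value from the criterion.

\begin{lemma}\label{tangent}
If $r_n\to0$, there are random variables $\varepsilon_n\stackrel{p}{\to}0$ such that, with probability tending to one, $\hat k$ maximizes
\begin{equation}\label{walk}
Z_k-\frac{|k-k_0|}2+\varepsilon_nk,\qquad 1\le k\le n-1.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{cons}, $P\{\hat c>0\}\to1$. On this event, the maximality of $\hat\tau$ and the concavity of $w$ give, at every grid point,
$$R(t)\le\hat c\,w(t)\le R(\hat\tau)+\hat c\,w'(\hat\tau)(t-\hat\tau).$$
So $\hat k$ maximizes $nR(k/n)-\hat c\,w'(\hat\tau)k$. By \eqref{R} and the identity $2\min(k,k_0)=k+k_0-|k-k_0|$, this function is the constant $k_0/2$ plus \eqref{walk}, with
$$\varepsilon_n=\frac12-\tau_n-\hat c\,w'(\hat\tau)-\frac{Z_n}n.$$
Now $\hat c\,w'(\hat\tau)\stackrel{p}{\to}w(\tau)w'(\tau)=\frac12-\tau$ by Theorem \ref{cons}, and $E(Z_n/n)^2\le L/(nh_n)\to0$.
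\end{proof}

\begin{theorem}\label{rate}
If $r_n\to0$, then $h_n(\hat k-k_0)=O_p(1)$, that is,
$$\hat\tau-\tau=O_p\Big(\frac1{n\Delta_n\delta_n^2}\Big).$$
\end{theorem}

\begin{proof}
With probability tending to one, $\hat k$ maximizes \eqref{walk} and $|\varepsilon_n|\le1/4$. Comparing the values at $\hat k$ and $k_0$ then gives $Z_{\hat k}-Z_{k_0}\ge|\hat k-k_0|/4$. For $M>0$, apply \eqref{HR} on each side of $k_0$ with $c_j=1/j$, $\ell=\lceil M/h_n\rceil$ and $x=1/4$. The bracket in \eqref{HR} is at most $2/\ell$, so
$$P\{h_n|\hat k-k_0|\ge M\}\le2\cdot\frac{16L}{h_n}\cdot\frac2\ell+o(1)\le\frac{64L}M+o(1).$$
\end{proof}

\section{Asymptotic distributions}\label{sec:dist}

We now assume, as De Gregorio and Iacus (2007) do, that the shift is small but detectable:
\begin{equation}\label{con}
\lambda_2-\lambda_1\to0,\qquad\frac{\sqrt{n\Delta_n}\,|\delta_n|}{\sqrt{\log n}}\to\infty.
\end{equation}
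The second condition says that $r_n\to0$. Let $W$ be a two-sided Brownian motion, so that $W(u)$ and $W(-u)$, $u\ge0$, are independent standard Brownian motions. Put $\Phi(u)=W(u)-|u|/2$.

Almost surely $\Phi$ has exactly one maximizer $u^*$. One exists because $\Phi$ is continuous and tends to $-\infty$ at both ends. For $x\ge0$, the variable $\sup_{u\ge x}\Phi(u)-\Phi(x)$ is exponential and independent of $\{\Phi(u),u\le x\}$, so the suprema of $\Phi$ on the two sides of $x$ differ almost surely. By symmetry the same holds for $x\le0$. Hence no rational number separates two maximizers.

\begin{theorem}[De Gregorio and Iacus]\label{main}
Assume \eqref{con}, and let $\tilde\lambda$ be any consistent estimator of $\lambda_1$ or of $\lambda_2$. Then
$$\frac{n\Delta_n(\gamma_2-\gamma_1)^2(\hat\tau-\tau)}{\tilde\lambda}\stackrel{d}{\to}\arg\max_u\Big\{W(u)-\frac{|u|}2\Big\}.$$
\end{theorem}

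\begin{proof}
Put $a_n=h_n/\lambda_1$ and $\hat u=a_n(\hat k-k_0)$. Let $W_n$ be the polygonal line with vertices
$$\big(a_n(k-k_0),\,a_n(Z_k-Z_{k_0})\big),\qquad1\le k\le n-1.$$
Its domain eventually contains any given interval $[-M,M]$, because $na_n\to\infty$. Its two branches from the origin are independent. Each has i.i.d.\ centered steps, bounded by $a_n/(\Delta_n|\delta_n|)=|\delta_n|/\lambda_1\to0$, with variance $a_n\gamma_m(1-\gamma_m\Delta_n)/\lambda_1=a_n(1+o(1))$. The invariance principle and Slutsky's lemma therefore give
$$\Phi_n(u):=W_n(u)-\frac{|u|}2+\varepsilon_nu\ \stackrel{d}{\to}\ \Phi(u)\qquad\text{in }C[-M,M].$$
The function $\Phi_n$ is linear between consecutive vertices, and at the vertices it equals $a_n$ times \eqref{walk}, up to a term free of $k$. By Lemma \ref{tangent}, $\hat u$ maximizes $\Phi_n$ with probability tending to one.

We finish with the usual argmax argument (cf.\ van der Vaart and Wellner, 1996, Theorem 3.2.2). Let $F\subset\mathbb R$ be closed. The functions in $C[-M,M]$ that attain their maximum at some point of $F$ form a closed set. Hence, by the portmanteau theorem and the uniqueness of $u^*$,
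$$\limsup_nP\{\hat u\in F,\ |\hat u|\le M\}\le P\{u^*\in F\}+P\{|u^*|>M\}.$$
Since $\hat u=O_p(1)$ by Theorem \ref{rate}, letting $M\to\infty$ gives $\limsup_nP\{\hat u\in F\}\le P\{u^*\in F\}$. Thus $\hat u\stackrel{d}{\to}u^*$. The statistic in the theorem equals $(\lambda_1/\tilde\lambda)\{\hat u+a_n(k_0-n\tau)\}$, where $\lambda_1/\tilde\lambda\stackrel{p}{\to}1$ and $|a_n(k_0-n\tau)|\le a_n\to0$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper contains complements.

\begin{remark}\rm
In the definition of $r_n$ and in \eqref{con}, $\log n$ can be replaced by the smaller quantity $\log T$. Only \eqref{rho} needs a new proof. Take $\ell=\lceil n/T^2\rceil$. Then \eqref{HR} gives $\max_{k\ge\ell}|Z_k|/\sqrt k=O_p(\sqrt{\log T/h_n})$. With probability at least $1-L/T$ there is no Poisson event in $[0,1/T]$. In that case, for $k<\ell$ we have $S_k=0$ and $|Z_k|/\sqrt k\le L\sqrt k/|\delta_n|\le L/\sqrt{Th_n}$. The other end of the sample is symmetric. In particular, for fixed $\lambda_1\ne\lambda_2$ the conclusion of Theorem \ref{rate} holds whenever $\Delta_n\to0$ and $T\to\infty$.
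\end{remark}

The other limit theorem of De Gregorio and Iacus (2007, Theorem 4.2) concerns the estimators $\hat\lambda_m=-\Delta_n^{-1}\log(1-\hat\gamma_m\Delta_n)$, where $\hat\gamma_1=S_{\hat k}/\hat k$ and $\hat\gamma_2=(S_n-S_{\hat k})/(n-\hat k)$. We recover it, as they do, by replacing $\hat k$ with $k_0$.

\begin{theorem}
Under \eqref{con},
$$\sqrt T\left(\sqrt{\frac\tau{\lambda_1}}\,(\hat\lambda_1-\lambda_1),\ \sqrt{\frac{1-\tau}{\lambda_2}}\,(\hat\lambda_2-\lambda_2)\right)\stackrel{d}{\to}N(0,I_2).$$
\end{theorem}

\begin{proof}
By the definition of $Z$,
\begin{align*}
\hat k(\hat\gamma_1-\gamma_1)&=\delta_n\{(\hat k-k_0)^+-Z_{\hat k}\},\\
(n-\hat k)(\hat\gamma_2-\gamma_2)&=-\delta_n\{(k_0-\hat k)^++Z_n-Z_{\hat k}\}.
\end{align*}
Both $\hat k-k_0=\hat u/a_n$ and $Z_{\hat k}-Z_{k_0}=W_n(\hat u)/a_n$ are $O_p(1/h_n)$. After multiplication by $\sqrt T/n$, the two right-hand sides therefore differ by $O_p((nh_n)^{-1/2})=o_p(1)$ from
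$$\frac{\sqrt T}n\sum_{i\le k_0}(Y_i-\gamma_1)\qquad\text{and}\qquad\frac{\sqrt T}n\sum_{i>k_0}(Y_i-\gamma_2).$$
These sums are independent, their terms are bounded by $T^{-1/2}$, and their variances are $\tau\lambda_1+o(1)$ and $(1-\tau)\lambda_2+o(1)$. Lindeberg's theorem and $\hat k/n\stackrel{p}{\to}\tau$ give the claim with $\hat\gamma_m-\gamma_m$ in place of $\hat\lambda_m-\lambda_m$. Finally, the map $x\mapsto-\Delta_n^{-1}\log(1-x\Delta_n)$ sends $\gamma_m$ to $\lambda_m$, and its derivative tends to one uniformly on bounded sets.
\end{proof}

\section{Application to weighted CUSUM estimators}\label{sec:appl}

For $0\le\alpha\le1/2$, let $w_\alpha(t)=(t(1-t))^\alpha$ and let $\hat\tau_\alpha$ maximize $|R|/w_\alpha$ over the grid. Antoch {\it et al.} (1995) found the limit law of such estimators in the location model. The tangent line gives its counterpart for the telegraph process.

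\begin{theorem}
Under the assumptions of Theorem \ref{main}, with $\beta=(\frac12-\alpha)(1-2\tau)$,
$$\frac{n\Delta_n\delta_n^2(\hat\tau_\alpha-\tau)}{\tilde\lambda}\stackrel{d}{\to}\arg\max_u\Big\{W(u)-\frac{|u|}2+\beta u\Big\}.$$
\end{theorem}

\begin{proof}
Replace $w$ by $w_\alpha$ and $\hat\tau$ by $\hat\tau_\alpha$. The bound \eqref{rho} remains valid because $w_\alpha\ge w$. So does \eqref{peak}, because the ratio in its proof becomes
$$(t/\tau_n)^{1-\alpha}\big((1-\tau_n)/(1-t)\big)^\alpha\le\sqrt{t/\tau_n}.$$
Hence $\hat\tau_\alpha\stackrel{p}{\to}\tau$ and $\hat c\stackrel{p}{\to}\tau(1-\tau)/w_\alpha(\tau)$, so that $\hat c\,w_\alpha'(\hat\tau_\alpha)\stackrel{p}{\to}\alpha(1-2\tau)$. As $w_\alpha$ is concave, Lemma \ref{tangent} holds with $\varepsilon_n\stackrel{p}{\to}\beta$.

Let $\kappa=(\frac12-|\beta|)/2>0$. The proof of Theorem \ref{rate} applies on the event $|\varepsilon_n|\le\frac12-\kappa$, with $x=\kappa$. Both branches of $\Phi(u)+\beta u$ have negative drift, so its maximizer is unique as before, and the proof of Theorem \ref{main} applies with this process as the limit.
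\end{proof}

\begin{remark}\rm
De Gregorio and Iacus (2007) define their estimator by least squares in their formula (2.1), and their proofs concern that estimator. Their formula (2.7) also identifies it with the unweighted estimator $\hat\tau_0$, but the two differ in general. The suprema of the right and left branches of $\Phi(u)+\beta u$ are independent exponential variables with rates $1-2\beta$ and $1+2\beta$, so the maximizer is positive with probability $\frac12+\beta$. For $\alpha=0$ this probability is $1-\tau$. Thus the symmetric limit of Theorem \ref{main} holds for $\hat\tau_0$ only when $\tau=1/2$.
\end{remark}

\end{document}
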